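\documentclass[a4paper,UKenglish]{lipics}

\usepackage{microtype}
\usepackage{enumerate}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\autW}{\mathcal{W}}
\newcommand{\autD}{\mathcal{D}}
\newcommand{\blank}{\mathord{\sqcup}}
\newcommand{\PSPACE}{\textsc{Pspace}}
\newcommand{\PTIME}{\textsc{P}}

\title{A Trichotomy Theorem for Distributed Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\authorrunning{}
\Copyright{}

\begin{document}

\maketitle

\begin{abstract}
Fix a synchronous game with perfect recall in which indistinguishability is
recognised by a finite automaton. We study its synthesis problem, where the
input is an $\omega$-regular objective over the moves and over additional
private outputs of the players. There are three cases. If the distributed
states of the game have bounded size, synthesis takes polynomial time for any
fixed number of priorities. If some player has unbounded information sets,
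synthesis is \PSPACE-hard. In every other game it is undecidable. Both lower
bounds hold for safety objectives. Thus bounded distributed states, the
hypothesis of the Retraction Theorem of Berwanger, Mathew and Ramanujam,
characterise decidability among games with bounded information sets. Among all
games, they characterise when safety objectives need only strategies of
polynomial size and, unless $\PTIME=\PSPACE$, when safety synthesis takes
polynomial time.
\end{abstract}

\section{Introduction}

To synthesise a reactive system is to find a winning strategy in an infinite
game against the environment. When the system has several components that see
different parts of the play, the game has imperfect information, and the
existence of a winning strategy is undecidable \cite{PR79,PR90}.

Which ways of distributing information are to blame? For static architectures
the answer is the information fork of Finkbeiner and Schewe \cite{FS05}. For two
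processes that exchange their histories over an unreliable link, it is given by
B\'erard et al.~\cite{BBB20} and, very recently, by Bollig et al.~\cite{BBF26}.
Each of these classifications treats one family of systems and finds a concrete
pattern in its undecidable members. For games in which an arbitrary finite
automaton hands out the information, the literature offers sufficient conditions
for decidability, such as finite tracking \cite{BKP11}, recurring common
knowledge of the state \cite{BM17} and changing hierarchies \cite{BMB18}.

Berwanger, Mathew and Ramanujam \cite{BMR16} proposed a common explanation for
results of this kind. Link two histories when some player cannot tell them
apart, and call the connected components \emph{distributed states}, or
\emph{d-states}. Their Retraction Theorem turns any winning strategy with
d-states of bounded size into a finite-state one, even if the objective refers
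to events that nobody observes. They remark that decidable cases always seem to
come with a bound on epistemic states, and they draw attention to games in which
the imperfection of information is bounded. Their main question asks for the
largest class of games on which retractions yield finite-state strategies and
decidability.

We answer this question for games with bounded information sets, and we answer
its polynomial-time analogue for all games. We fix the game and take the
objective as input. As is usual for architectures, the input also specifies an
alphabet of private outputs, which have no effect on what anybody observes. Every
game then falls under exactly one of three cases (Theorem~\ref{thm:main}).
\begin{itemize}
\item If the d-states are bounded, synthesis takes polynomial time for parity
tree automata with a fixed number of priorities, and exponential time in general.
\item If the information sets are unbounded, synthesis is \PSPACE-hard for
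safety objectives, and strategies of polynomial size do not suffice.
\item If the information sets are bounded and the d-states are not, synthesis is
undecidable for safety objectives, and computable strategies do not suffice.
\end{itemize}
The second case contains both decidable and undecidable games, and we do not
classify them further.

The main work lies in the third case, a converse to the Retraction Theorem. Why
is it not just one more reduction from the halting problem? Earlier reductions
know the graph on which they compute, whereas we know only that some d-states
are large. They may be paths, trees or expanders, they may change shape in every
round, and they may grow only if the players make the right choices. An
objective inspects one play at a time, so it cannot simply check that a d-state
is large. A safety objective cannot even ask that something eventually happen.

Our solution uses two memories. While a d-state keeps its shape, a walk through
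it holds a counter with at least one digit per history. This counter serves as a
timer and enforces progress, but it is discarded when the shape changes. A
second memory uses distances in the d-state as a delay line. Its capacity is
only logarithmic in the size of the d-state, but it survives every change. A
pumping argument shows that both capacities suffice.

The argument applies to any game that contains a part with bounded information
sets and unbounded d-states. The architecture of Pnueli and Rosner and the lossy
link are two instances. We allow indistinguishability to be given by two-tape
automata \cite{BD20}, which covers both the Mealy machines of \cite{BMR16} and
full-information protocols \cite{BDS25}.

\section{The Model}

A team $N=\{1,\dots,n\}$ plays against Nature. Player~$i$ has a finite set $A^i$
of actions, $A$ is the set of action profiles, and Nature has a finite set $D$
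of directions. A \emph{move} is an element of $\Gamma=A\times D$. Finite
sequences of moves are \emph{histories} and infinite ones are \emph{plays}. We
write $\tau[t]$ for the prefix of $\tau$ of length $t$, and we list histories of
equal length in lexicographic order.

A \emph{game} $\calG$ is given by a deterministic finite automaton
$(Q,\delta,q_0)$ over $\Gamma\times\Gamma$ and sets $Q^i\subseteq Q$. For
histories of equal length, let $q(\tau,\tau')$ be the state reached on the pair,
and put $\tau\sim^i\tau'$ if $q(\tau,\tau')\in Q^i$. We require that each
$\sim^i$ is an equivalence with \emph{perfect recall}: $\tau\sim^i\tau'$ implies
$\tau[t]\sim^i\tau'[t]$. Two histories are \emph{adjacent} if they are related by
some $\sim^i$. By perfect recall, we may assume that $Q$ has a sink $\bot$ to
which exactly the non-adjacent pairs lead. Observation by Mealy machines is the
special case in which the automaton runs the machines on both histories and
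compares their outputs.

A \emph{fragment} is a nonempty prefix-closed set $F$ of histories with the
following property: if $\tau\alpha,\tau'\alpha'\in F$ and $\tau\sim^i\tau'$,
then player~$i$ takes the same action in the moves $\alpha$ and $\alpha'$. Its
\emph{level} $F_t$ is the set of its histories of length $t$. The \emph{outcome}
of a map $f\colon D^*\to A$ consists of the histories
$(a_1,d_1)\dots(a_t,d_t)$ with $a_k=f(d_1\dots d_{k-1})$ for all $k$. The map is
a \emph{strategy} if its outcome is a fragment. It is \emph{finite-state}, of
\emph{size} at most $s$, if a Moore machine with $s$ states computes it. These
machines are the finite strategy structures of \cite{BMR16}. Choosing an action
of player~$i$ for each $\sim^i$-class, for all $i$, always yields a strategy.
Hence every fragment is contained in the outcome of a strategy.

The \emph{information sets} of player~$i$ in a fragment $F$ are the classes of
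$\sim^i$ in $F$. The \emph{d-states} of $F$ are its connected components under
adjacency. We call $F$ \emph{$\Delta$-thin} if all its information sets have at
most $\Delta$ elements. The game has \emph{bounded information sets} if, for
some $\Delta$, all its fragments are $\Delta$-thin. It has \emph{bounded
d-states} if the d-states of all its fragments obey a common size bound. The
second property implies the first.

For a finite alphabet $Y$ of \emph{outputs}, let $\calG[Y]$ be the game with
action sets $A^i\times Y$ whose automaton ignores the $Y$-components. We view an
outcome in $\calG[Y]$ as an outcome in $\calG$ that is decorated with outputs.
Some such provision is needed: if no player has a choice, synthesis is easy
whatever the d-states are.

An \emph{objective} consists of an alphabet $Y$ and a nondeterministic parity
tree automaton $\autW$ that reads $D$-branching trees labelled with action
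profiles of $\calG[Y]$. Its size counts states, transitions and output letters.
A strategy \emph{wins} if $\autW$ accepts it, and the objective is then
\emph{winnable}. A \emph{safety objective} is given by a deterministic automaton
on moves with a rejecting sink, which no history of the outcome may reach. It is
a special case of a tree automaton with one priority.

The \emph{synthesis problem for $\calG$} asks whether a given objective is
winnable. The \emph{finite-state synthesis problem} asks whether it has a
finite-state winning strategy. For strategies presented as trees, the result of
\cite{BMR16} reads as follows.

\begin{theorem}[Retraction Theorem \cite{BMR16}]
In a game with observation by Mealy machines, suppose that an objective has a
winning strategy whose outcome has d-states of bounded size. Then it has a
finite-state winning strategy.
\end{theorem}

\section{Types and Combs}

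We begin with the two cases that yield to familiar methods. The \emph{type} of a
list $\tau_1,\dots,\tau_k$ of histories of equal length is the matrix
$(q(\tau_j,\tau_{j'}))_{j,j'}$. It determines the relations $\sim^i$ on the list.
Given the appended moves, it also determines the type of any list of extensions.

If d-states are bounded, they have finitely many types. We combine the tracking
construction of \cite{BKP11} with determinisation, which takes the place of
Dickson's Lemma in \cite{BMR16} and gives explicit bounds.

\begin{theorem}\label{thm:upper}
Let $\calG$ have d-states of size at most $b$. Then every winnable objective has
a finite-state winning strategy, and synthesis takes exponential time. For
objectives of size $m$ with a fixed number of priorities, it takes polynomial
time, and strategies of size $O(m^b)$ suffice.
\end{theorem}

\begin{proof}
We define a game of perfect information. A position is a list of \emph{entries},
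together with a type and a state of $\autW$ for each entry. The initial position
has one entry, with the type of the empty history and the initial state. The
team picks a transition of $\autW$ for each entry, and loses if it cannot.
Entries related by $\sim^i$ must receive the same action and output of
player~$i$. This choice determines a type and states for the list of pairs
$(j,d)$, where $j$ is an entry and $d\in D$. We call $j$ the parent of $(j,d)$.
Nature picks a connected component of this list as the next position.

The entries met along a play stand for the histories of a fragment, so reachable
positions have at most $b$ entries. A \emph{trace} is an infinite sequence of
entries, each the parent of the next. The team wins if all traces satisfy the
parity condition of $\autW$.

Suppose that $\autW$ has $r$ priorities. A nondeterministic B\"uchi automaton
with $O(br)$ states can read the parent maps and priorities and guess a trace
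that violates the condition. So the team's winning condition is recognised by a
deterministic parity automaton $\autD$ with $2^{O(br\log (br))}$ states and
$O(br)$ priorities \cite{Pit07}. There are $O(m^b)$ positions, each with at most
$m^b$ choices for the team. The product with $\autD$ is a parity game, which can
be solved with positional strategies within the stated time bounds \cite{Jur00}.

If the objective is winnable, the team wins this parity game by following a
winning strategy and an accepting run on it, since traces are then plays of the
outcome. Conversely, a positional winning strategy defines a Moore machine whose
states consist of a position, a state of $\autD$ and an entry $j$. On direction
$d$, it moves to the entry $(j,d)$ in the component that contains it. By
induction and perfect recall, histories $\tau\sim^i\tau'$ of the outcome lead to
the same position, the same state of $\autD$, and two entries whose matrix
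coefficient is $q(\tau,\tau')$. So the machine computes a strategy. The chosen
transitions form a run of $\autW$ on it, which is accepting because every play
follows a trace.
\end{proof}

\subsection{Combs}

Large information sets can always be produced by a periodic pattern. This is a
version of the criterion of Weber and Seidl for unbounded ambiguity \cite{WS91}.
Here we must also check that the pattern is a fragment.

\begin{lemma}\label{lem:comb}
Suppose that $\calG$ has unbounded information sets. Then there are a player~$i$
and words $u,x,y,z\in\Gamma^*$ with $|x|=|y|=|z|$ and $x\neq y$ such that the
prefixes of the plays $\pi_k=u\,x^k\,y\,z^\omega$, for $k\ge0$, form a fragment in
which every level is one information set of player~$i$.
\end{lemma}

\begin{proof}
Take a fragment $F$ with a very large information set $I$, say of player~$i$.
The tree of prefixes of $I$ has a branch $\sigma\in I$ with at least
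$\log_{|\Gamma|}|I|$ branching points. So there are $t_1<t_2<\cdots$ and
histories $\tau_1,\tau_2,\ldots\in I$, as many as we wish, such that the longest
common prefix of $\tau_a$ and $\sigma$ has length $t_a$. Colour each pair $a<b$
with
\[
\bigl(\,q(\sigma[t_b],\sigma[t_b]),\ q(\sigma[t_b],\tau_a[t_b])\,\bigr).
\]
By Ramsey's theorem, all pairs in some triple $a<b<c$ have the same colour
$(p,r)$. Put $u=\sigma[t_b]$, and let $x$, $y$, $z$ be the factors of $\sigma$,
$\tau_b$, $\tau_a$ between lengths $t_b$ and $t_c$. Then $x\ne y$, $q(u,u)=p$,
$r\in Q^i$, and
\[
p\xrightarrow{(x,x)}p,\qquad p\xrightarrow{(x,y)}r,\qquad r\xrightarrow{(x,z)}r .
\]

Consider a player $j$ with $r\in Q^j$. Every prefix of every $\pi_k$ is
$\sim^j$-equivalent to the corresponding prefix of $ux^\omega$. Moreover, $j$
takes the same actions along $x$, $y$ and $z$, because $\sigma[t_c]$,
$\tau_b[t_c]$ and $\tau_a[t_c]$ are $\sim^j$-equivalent members of $F$. This
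gives the fragment condition for $j$ and, with $j=i$, the claim about levels.

Now let $r\notin Q^j$, and suppose that $\pi_k[t]\sim^j\pi_{k'}[t]$ with $k<k'$.
Since $ux^ky\not\sim^j ux^{k+1}$, we have $t<|ux^ky|$. If $t<|ux^k|$, the next
moves of the two plays coincide. Otherwise the two prefixes are $ux^ky'$ and
$ux^kx'$, for proper prefixes $y'$ of $y$ and $x'$ of $x$. This pair reaches the
same state as the pair $uy',ux'$, which lies in $F$ together with the same next
moves. So $j$ takes the same action in both.
\end{proof}

We can now hide one of many automata from player~$i$, in the manner of Kozen
\cite{Koz77} and Reif~\cite{Rei84}.

\begin{theorem}\label{thm:pspace}
Let $\calG$ have unbounded information sets. Then synthesis and finite-state
synthesis are \PSPACE-hard for safety objectives. Moreover, there are winnable
safety objectives of size polynomial in $k$ whose winning strategies all have
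size $\Omega(2^k)$.
\end{theorem}

\begin{proof}
It is \PSPACE-complete to decide whether a deterministic Turing machine, confined
to $k$ cells with given contents, runs forever. Let $Y$ consist of the pairs of a
head position and a transition. For each cell $a\in\{0,\dots,k-1\}$, a
deterministic automaton $\mathcal{A}_a$ over $Y$ remembers the control state, the
head position and the content of cell $a$. It rejects any letter that disagrees
with these. An infinite word is rejected by none of the $\mathcal{A}_a$ exactly
if it describes an infinite run of the machine.

Take $\pi_0,\dots,\pi_{k-1}$ from Lemma~\ref{lem:comb}. Their prefixes of length
$T=|u|+k|x|$ are distinct. As long as the history is a prefix of one of these
plays, the objective demands the action profile with which that play continues.
The fragment condition makes this profile unique. Once Nature leaves all $k$
plays, nothing more is demanded. On $\pi_a$, from time $T$ on, the objective runs
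$\mathcal{A}_a$ on the outputs of player~$i$. This is a safety objective of
polynomial size.

The outcome of a winning strategy contains all $k$ plays, and player~$i$ produces
the same outputs on them. So the machine runs forever. Conversely, suppose that
it does. Player~$i$ outputs the run from time $T$ on, whatever he observes. Each
player takes the action prescribed by any $\pi_a$ that he cannot yet distinguish
from the actual history, and a default action if there is none. This strategy
wins. It is finite-state because the run and the plays $\pi_a$ are ultimately
periodic.

Finally, take a machine that counts modulo $2^k$ forever, with a special
transition when the counter wraps around. Every eventual period of the required
output is at least $2^k$. Along $\pi_0$, a strategy of size $s$ has an eventual
period of at most $s|z|$. Hence $s\geq 2^k/|z|$.
\end{proof}

\section{Computing on Thin Fragments}

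Say that $\calG$ has \emph{thin growth} if, for some $\Delta$, its $\Delta$-thin
fragments have arbitrarily large d-states. Up to Theorem~\ref{thm:thin}, we fix
such a game and such a $\Delta$. Necessarily $\Delta\ge2$. Put
\[
g=n\Delta\qquad\text{and}\qquad c=|Q|^{g}.
\]
In a $\Delta$-thin fragment, each history is adjacent to at most $g$ histories,
itself included.

\subsection{Steady growth}

The large d-states might lie in unrelated fragments and appear very late. We
first gather them in one fragment that grows at a controlled pace. A related
fact, without a rate, is that infinite automaton semigroups have infinite orbits
\cite{DFRW20}.

Call step $t$ of a fragment $F$ \emph{quiet} if every history in $F_t$ has
exactly one child in $F$ and, for every $i$, the children of $\sim^i$-equivalent
histories are $\sim^i$-equivalent.

\begin{lemma}\label{lem:growth}
There is a $\Delta$-thin fragment $F$ in which every history has a child and, for
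all $t$:
\begin{enumerate}[(i)]
\item the level $F_t$ is connected;
\item any run of consecutive quiet steps starting at $t$ has length less than
$c^{|F_t|}$;
\item fewer than $(n+1)|F_t|$ of the steps before $t$ are not quiet.
\end{enumerate}
In particular, $|F_t|$ is nondecreasing and tends to infinity.
\end{lemma}

\begin{proof}
For each $m$, choose a connected set $K\subseteq\Gamma^L$ of size at least $m$
whose prefixes form a $\Delta$-thin fragment $F^m$, with $L$ as small as
possible. By perfect recall, all levels of $F^m$ up to $L$ are connected.

Consider a run of $k$ quiet steps in $F^m$ starting at $t$, and let
$\ell=|F^m_t|$. Taking prefixes identifies the $k+1$ levels involved and
preserves adjacency in both directions. Their types thus differ from $\bot$ in
the same places, of which there are at most $g\ell$. So at most $c^\ell$ types
occur. Suppose that two of these levels, $s<s'$, have the same type. Delete the
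moves in positions $s+1,\dots,s'$ from every member of $K$. The levels up to $s$
are unchanged. The levels from $s'$ on are shifted, and keep their sizes, types
and outgoing moves. We obtain a $\Delta$-thin fragment of smaller depth whose
last level is connected and has size $|K|$. This contradicts the choice of $L$.
Hence $k+1\le c^\ell$.

Since $m\le|\Gamma|^L$, the depths of the $F^m$ tend to infinity. By K\"onig's
lemma, there is a set $F$ that agrees, up to any given level, with infinitely
many $F^m$. It is a $\Delta$-thin fragment, every history in it has a child, and
it satisfies (i) and (ii).

For (iii), add to $|F_t|$ the number of information sets of each player in
$F_t$. The sum is positive and at most $(n+1)|F_t|$. No summand decreases with
$t$, and some summand increases at each step that is not quiet. By (ii) there are
infinitely many such steps, which gives the last claim.
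\end{proof}

\subsection{Tilings}

Next we show that a safety objective can check local rules on a thin fragment,
including rules which assert that an adjacent history \emph{exists}.

Let $F$ be a $\Delta$-thin fragment with a labelling $\lambda\colon F\to\Lambda$.
The \emph{row} of $\tau\in F$ consists of $\lambda(\tau)$ and the partial map
$\alpha\mapsto\lambda(\tau\alpha)$, defined on the moves with $\tau\alpha\in F$.
The \emph{window} of an information set $I$ of player~$i$ consists of $i$, the
type of $I$ and the list of the rows of its members. A \emph{tiling system}
consists of a finite set $\Lambda$, a subset $\Lambda_0$ and a set $\calR$ of
windows. A \emph{tiling} is a labelled $\Delta$-thin fragment with
$\lambda(\varepsilon)\in\Lambda_0$ whose windows all belong to $\calR$. Note that
the fragment is chosen along with its labels.

\begin{lemma}\label{lem:tiling}
From a tiling system one can compute a safety objective that is winnable if, and
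only if, a tiling exists. A finite tiling yields a finite-state winning strategy,
and a computable winning strategy yields a computable tiling.
\end{lemma}

\begin{proof}
The outputs are the windows with at most $\Delta$ rows. For each player~$i$, the
automaton stores a list of at most $\Delta$ labels, a type for this list, and a
position $k^i$ in it. Initially these describe the empty history, whose label
may be any element of $\Lambda_0$. On a move with action profile $a$, outputs
$(w^i)_{i\in N}$ and direction $d$, the automaton rejects unless
\begin{itemize}
\item each $w^i$ is a window of player~$i$ in $\calR$ with the stored type and
labels;
\item row $k^i$ of $w^i$ is the same row $\rho$ for all $i$; and
\item all moves listed in $\rho$ have action profile $a$.
\end{itemize}
If $\rho$ does not list $(a,d)$, the automaton enters an accepting sink.
Otherwise it considers, for each $i$, all children listed in $w^i$, ordered by
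row and then by move. It computes their type, and keeps those that are
$\sim^i$-related to the child $(a,d)$ of row $k^i$. It stores their labels, their
type and the position of that child. If there are more than $\Delta$ of them, it
rejects.

Suppose that $(F,\lambda)$ is a tiling. If the current history is
$\sim^i$-equivalent to members of $F$, player~$i$ outputs the window of the
information set they form, and takes the action that $F$ prescribes there, if
any. In all other respects he makes default choices. While the play stays in $F$,
the stored data describe its information sets and all tests succeed. When it
leaves $F$, the automaton enters the accepting sink. So the strategy wins. If $F$
is finite, the strategy is constant from some level on, hence finite-state.

Conversely, take a winning strategy. Let $F$ be the set of histories in its
outcome on which the automaton has not entered the accepting sink. This is a
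fragment. Let $\lambda(\tau)$ be the label in the row $\rho$ announced at $\tau$.
We show by induction on the level that the data stored for $i$ at $\tau\in F$ are
the labels and the type of the information set $I$ of $\tau$ in $F$, and the
position of $\tau$ in $I$.

This holds initially. Assume it for the level of $\tau$. Player~$i$ outputs the
same $w^i$ at all $\tau'\in I$, so the row of $w^i$ at the position of $\tau'$ is
the row $\rho$ announced at $\tau'$. By the third test, the moves it lists extend
$\tau'$ within the outcome. They are therefore exactly the moves that extend
$\tau'$ within $F$. By the first test in the next round, the listed labels are
those of the children. Thus $w^i$ is the true window of $I$. By perfect recall,
the information set of a child of $\tau$ consists of children of members of $I$,
so the update computes it correctly.

It follows that $F$ is $\Delta$-thin and that its windows lie in $\calR$. The
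tiling $(F,\lambda)$ is computable from the strategy.
\end{proof}

\subsection{A timer and a delay line}

We consider nondeterministic Turing machines started on an empty one-way tape. A
configuration is a word over an alphabet $\Sigma$ with one letter per visited
cell. Its length starts at $1$ and grows by $0$ or $1$ in each step. Accepting
configurations have no successor. A run is \emph{good} if it is infinite or ends
in an accepting configuration.

\begin{lemma}\label{lem:sim}
From a machine $M$ one can compute a tiling system with the following
properties. Every tiling yields a good run of $M$, computable from the tiling.
Every good run yields a tiling, which is finite if the run is finite.
\end{lemma}

\begin{proof}
We first slow $M$ down. Before it visits a new cell, let it count through all
numerals in base $g^2$ on a second track of the cells visited so far. Good runs
of the two machines correspond effectively, and finite ones correspond to finite
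ones. Reaching length $s+1\geq 2$ now takes at least $g^{2s}$ steps. So after $b$
steps the configuration has length at most
\begin{equation}\label{eq:slow}
1+\tfrac12\log_g(b+1).
\end{equation}
Let $F^*$ be the fragment of Lemma~\ref{lem:growth}, and fix $t_0$ with
$|F^*_{t_0}|>g^4$. This constant does not depend on $M$.

\medskip\noindent\textbf{The rules.}
A window shows each label next to the labels of the children. So we can impose
any prefix-closed regular condition on the sequence of labels along a history, by
keeping the state of a deterministic automaton in the label. We use this freely.

\begin{enumerate}[(R1)]
\item \emph{Public data.} Every history carries a \emph{tick} bit, a \emph{stop}
bit and, from level $t_0$ on, a symbol from $\Sigma\cup\{\#\}$. These data are
constant on each information set. Along a history, cut the sequence of symbols
after each $\#$ into \emph{blocks} $B_0,B_1,\dots$. The block $B_0$ is the
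initial configuration followed by $\#$. The stop bit may be set only at the last
position of a block that contains an accepting state.

\item \emph{Roots.} Some histories are marked as \emph{roots}. The empty history
is a root, and so is the parent of a root. A root has exactly one root child,
unless its stop bit is set, in which case it has none.

\item \emph{Cells.} Every history hosts at most $g$ numbered \emph{cells}. A cell
may have a \emph{next} pointer and a \emph{previous} pointer. A pointer is a
triple $(i,k,s)$. It designates cell $s$ of the $k$-th member of the host's
information set for player~$i$. The designated cell must exist, and its opposite
pointer must lead back through the same player. Every root hosts a cell number
$1$ that has no previous pointer.
\end{enumerate}

Start at this cell of a root and follow the next pointers. No cell is met twice
and levels are finite, so we reach a cell without a next pointer. Call this
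sequence of cells the \emph{chain} of the level. Consecutive cells have adjacent
hosts. By (R1) and perfect recall, all hosts on the chain have the same public
data as the root, at every prefix. Other cells may exist, but they will not
matter.

\begin{enumerate}[(R1)]
\setcounter{enumi}{3}
\item \emph{Timer.} Every cell holds a digit in $\{0,\dots,c-1\}$ and a carry
bit. Suppose that neither tick nor stop is set on an information set of
player~$i$. Then each member has exactly one child, these children are
$\sim^i$-equivalent, and they have the same cells and pointers as their parents.
Moreover, cell $1$ of a root has carry $1$, and every cell satisfies
\[
\text{digit}+\text{carry}=\text{digit in the child}+c\cdot\text{carry of the next cell},
\]
where the last term is $0$ if there is no next cell.

\item \emph{Copies.} \emph{Period $j$} consists of the positions of $B_j$ and
$B_{j+1}$. Labels have two \emph{tracks}, one for even and one for odd periods.
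Along each history, the track of period $j$ spells a prefix of a word
$\blank^{\,o}\,w\,\blank^{\,\omega}$ with $w\in\Sigma^*\#$. The word $w$ starts at
the latest at the first position of $B_{j+1}$, and it is complete when $B_{j+1}$
ends. Along roots, $o=0$ and $w=B_j$.

\item \emph{Delay.} Each track carries a \emph{phase} in $\mathbb{Z}_3$, which is
constant along a history throughout a period. Let $\tau,\tau'$ lie in one
information set. If their phases are equal, so are their track symbols. If the
phase of $\tau'$ is that of $\tau$ plus $1$, then the track symbol of $\tau'$ is
that of the parent of $\tau$, or $\blank$ at the first position of the period.
To check this, labels record the previous track symbol.

\item \emph{Comparison.} A history ending in $B_{j+1}$ is \emph{aligned} if its
word $w$ for period $j$ starts at the first position of $B_{j+1}$. From that
position on, its track and its public symbols must spell a prefix of a pair of
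words $(C\#\blank^{\,e},\,C'\#)$ of equal length. Here $C$ is a configuration,
$C'$ is a successor of $C$ if a tick occurred during $B_j$, and $C'=C$ otherwise.

\item \emph{Existence.} At every position of $B_{j+1}$, some host on the chain is
aligned. To enforce this, cell $1$ of the root raises a flag, and a flagged cell
must have an aligned host or a flagged next cell.
\end{enumerate}

All these rules are conditions on windows and on the initial label. For (R7), we
use that the successor relation of $M$ is recognised by a synchronous two-tape
automaton.

\medskip\noindent\textbf{From a tiling to a run.}
The roots of a tiling form a single branch. Below, blocks and ticks are those of
this branch.

If the branch is infinite, it has infinitely many ticks. Indeed, take a level
with neither tick nor stop. Rule (R4) applies to all information sets of all
hosts on the chain. The children of each such set form an information set, in the
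same order. So the chain of the next level consists of the same cells, hosted by
the children. Read in base $c$, with the least significant digit first, its value
has grown by exactly one. With a fixed number of digits, this cannot go on
forever.

Now suppose that $B_j$ is a configuration followed by $\#$, and that the branch
does not stop at its end. Let $p=|B_j|$. Consider a level within $B_{j+1}$ at
which period $j$ has lasted $r$ positions.

\smallskip\noindent\emph{Claim.} If $r\ge2p$, or if this level ends $B_{j+1}$,
then the track of period $j$ spells a word in $\blank^*B_j\,\blank^*$ for every
host on the chain.

\smallskip
This holds for the root by (R5). Suppose that a host has the track word
$v=\blank^{\,o}B_j\,\blank^{\,e}$, and let $v'$ be the track word of the next
host. The two hosts are adjacent at every prefix, and their phases are constant
during the period. By (R6), either $v'=v$, or one word arises from the other by
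prepending $\blank$ and dropping the last letter.

If $v$ arises from $v'$, then $v'$ begins with $\blank^{\,o-1}B_j$, and the rest
is blank by (R5). If $v'$ arises from $v$ and $e\geq1$, then
$v'=\blank^{\,o+1}B_j\,\blank^{\,e-1}$. If $v'$ arises from $v$ and $e=0$, then
the word on the track $v'$ is incomplete. By (R5), the level does not end
$B_{j+1}$, and $o+1\le p$. But then $r=o+p<2p$, contrary to the hypothesis. This
proves the claim.

\smallskip
By (R8), at any level covered by the claim there is an aligned history with
$w=B_j$. If $B_{j+1}$ reached length $p+2$, this history would violate (R7). The
branch cannot stop inside a block, so $B_{j+1}$ ends. At its last position, (R7)
shows that $B_{j+1}$ holds a successor of the configuration in $B_j$ if a tick
occurred during $B_j$, and the same configuration otherwise.

By induction, the blocks describe a run of $M$. If the branch stops, the run is
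accepting. If not, there are infinitely many ticks and the run is infinite.

\medskip\noindent\textbf{From a run to a tiling.}
Given a good run, we label $F^*$. Mark any infinite branch as the roots. Set the
tick bit on level $t$ exactly if step $t$ is not quiet.

On level $0$, and on each level that follows a tick, choose a spanning tree of
the level and traverse it depth-first from the root. This walk visits every
history at least once and at most $g$ times. Create one cell per visit, link the
cells in order, and set all digits to $0$. In a quiet step, pass the cells to the
children and add one to the counter. The chain of level $t$ has at least
$|F^*_t|$ cells, so by Lemma~\ref{lem:growth}(ii) the counter never overflows.

From level $t_0$ on, write the configurations of the run as blocks. Advance by
one step after each block that contains a tick, and repeat the configuration
otherwise. Let $t_j$ be the level at which $B_j$ starts, and let $R$ be the
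greatest distance from the root in $F^*_{t_j}$. Then $|F^*_{t_j}|\le g^R$, so
$R\ge5$ by the choice of $t_0$. The number $b$ of machine steps leading to $B_j$
is at most the number of ticks before $t_j$. By Lemma~\ref{lem:growth}(iii),
\[
b+1\le(n+1)\,|F^*_{t_j}|\le g^{R+1}.
\]
With \eqref{eq:slow}, we get $|B_j|\le 2+(R+1)/2\le R$.

For a history $\tau$ ending in period $j$, let $o(\tau)$ be the minimum of
$|B_j|$ and the distance from the root to $\tau[t_j]$ in $F^*_{t_j}$. Give $\tau$
the phase $o(\tau)\bmod 3$, and let its track follow the word
$\blank^{\,o(\tau)}B_j\,\blank^{\,\omega}$. Since $|B_{j+1}|\geq|B_j|$, rule (R5)
holds. The values of $o$ on adjacent histories differ by at most one, which gives
(R6). Rule (R7) holds by the choice of blocks. Finally, some history in
$F^*_{t_j}$ has $o=|B_j|$. It has descendants on all later levels, and the chain
visits every history. This gives (R8).

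If the run is finite, we set the stop bit at the end of the first block that
holds its last configuration, and discard all later levels.
\end{proof}

\begin{theorem}\label{thm:thin}
Let $\calG$ have thin growth. Then, for safety objectives, synthesis is
$\Pi^0_1$-complete and finite-state synthesis is undecidable. Moreover, some
winnable safety objective has no computable winning strategy.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:tiling} and~\ref{lem:sim} turn a machine $M$ into a safety
objective that is winnable exactly if $M$ has a good run. For a deterministic
machine without accepting states, this means that $M$ does not halt. Membership
in $\Pi^0_1$ follows from K\"onig's lemma.

If a deterministic machine accepts, its objective has a finite-state winning
strategy. If it halts without accepting, the objective is not winnable. These two
sets of machines are recursively inseparable, so finite-state synthesis is
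undecidable.

For the last claim, take an infinite computable binary tree without a computable
branch. Let $M$ guess a branch bit by bit, and halt without accepting if it
leaves the tree. Then $M$ has good runs, and none of them is computable.
\end{proof}

A game with bounded information sets and unbounded d-states has thin growth.
Theorems~\ref{thm:upper}, \ref{thm:pspace} and~\ref{thm:thin} therefore combine
into our main result.

\begin{theorem}[Trichotomy]\label{thm:main}
Every game falls under exactly one of the following cases, for objectives with
private outputs.
\begin{enumerate}[(a)]
\item Its d-states are bounded. Then finite-state strategies suffice and
synthesis takes exponential time. For any fixed number of priorities, it takes
polynomial time and strategies of polynomial size suffice.
\item Its information sets are unbounded. Then synthesis and finite-state
synthesis are \PSPACE-hard, and strategies of polynomial size do not suffice.
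\item Its information sets are bounded and its d-states are not. Then synthesis
and finite-state synthesis are undecidable, and computable strategies do not
suffice.
\end{enumerate}
The statements in (b) and (c) hold already for safety objectives.
\end{theorem}

\begin{corollary}[Converse of the Retraction Theorem]
For a game with bounded information sets, the following are equivalent:
\begin{enumerate}[(i)]
\item its d-states are bounded;
\item its synthesis problem is decidable;
\item its finite-state synthesis problem is decidable;
\item every winnable objective has a finite-state winning strategy.
\end{enumerate}
\end{corollary}

\begin{corollary}
An arbitrary game has bounded d-states if, and only if, its winnable safety
objectives have winning strategies of polynomial size. Unless $\PTIME=\PSPACE$,
this holds if, and only if, its synthesis problem for safety objectives is
solvable in polynomial time.
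\end{corollary}

In cases (b) and (c), Lemmas~\ref{lem:comb} and~\ref{lem:growth} give a single
strategy whose outcome has a d-state of size $\Omega(\log t)$ on level $t$. So
the largest d-states of a game cannot grow more slowly than this unless they are
bounded. Also, case (a) holds as soon as each strategy, taken separately, has
bounded d-states, which is the hypothesis of the Retraction Theorem.

\section{Applications}

The decidability results of \cite{BKP11,BM17} allow d-states to grow, provided
that they stay bounded up to homomorphic equivalence. There is no conflict with
Theorem~\ref{thm:main}. Those results concern observable winning conditions,
whereas our objectives may refer to all moves and outputs.

Several ingredients of Theorem~\ref{thm:thin} have precedents. Comparing shifted
streams of configurations goes back to \cite{PR79,PR90}, and chains of
indistinguishable plays carry computations in \cite{BB15}. Bollig et
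al.~\cite{BBF26} store counters on the paths of views that arise from a lossy
link. Our chain is a variant of the local certificate for undirected
reachability discussed in \cite{AF90}. Connectivity of a whole graph has no such
certificate \cite{FSV95}, which is why the first half of the proof of
Lemma~\ref{lem:sim} relies on the chain alone. Domino problems on self-similar
graphs are studied in \cite{Bar22}. What is new here is that nothing is assumed
about the d-states beyond their size and degree.

We give two groups of examples.

\subsection{Lags and lost messages}

Suppose that every player learns the whole history with a lag of at most $k$
rounds, as in the second example of \cite{BMR16}. Adjacent histories then agree
except in their last $k$ moves, so d-states have at most $|\Gamma|^k$ elements.
Each such game falls under case (a). Hidden branching-time objectives with a
fixed number of priorities can thus be solved in polynomial time.

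Things change if the lag itself stays hidden. Let $D=\{0,1\}^2$, and let each of
two players, who have no choices apart from their outputs, observe one bit. This
is the architecture of Pnueli and Rosner \cite{PR90}. Consider the plays in which
player~$1$ sees a single $1$, in some round $k$, and player~$2$ sees a single
$1$, in round $k$ or $k+1$. Their prefixes form a $2$-thin fragment whose level
$t$ is a path of $2t+1$ histories. So Theorem~\ref{thm:thin} applies.

In the lossy link, two processes send each other their full views in every round,
and Nature drops at most one message. Without inputs, the $3^t$ histories of
length $t$ form a path, and each view belongs to at most two of them
\cite{BBF26}. This game falls under case (c). For specifications given as
automata, the two undecidability results are therefore instances of one theorem.

\subsection{Games from automaton groups}

Take an invertible Mealy automaton with states $S$ over an alphabet $X$. Each
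state $s$ defines a length-preserving permutation of $X^*$, and these
permutations generate a group $H$. We may assume that some state $e$ acts as the
identity.

Define a game for two players who have no choices apart from their outputs. In
the first round, Nature secretly chooses $s\in S$. It also chooses a word $w$,
one letter per round. Player~$1$ observes $w$ and player~$2$ observes $s(w)$.
Formally, $D=S\times X$, and after the first round the $S$-components are shown
to both players and have no other effect.

\begin{corollary}
The synthesis problem for this game is decidable if, and only if, the group $H$
is finite.
\end{corollary}

\begin{proof}
Information sets have at most $|S|$ elements. Fix the public components. Then
$(s,w)\sim^1(s',w)$ and $(s,w)\sim^2(e,s(w))$, and adjacent histories have words
in the same orbit. So the d-state of a nonempty history $(s,w)$ is $S\times Hw$.

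If $H$ is finite, these sets are bounded. Conversely, suppose that all orbits
have at most $k$ elements. Being finitely generated, $H$ has finitely many
homomorphisms into the symmetric group on $k$ points. The intersection of their
kernels has finite index. It fixes every orbit pointwise, so it is trivial, and
$H$ is finite. The claim now follows from Theorem~\ref{thm:main}.
\end{proof}

For instance, synthesis is undecidable if player~$1$ reads a binary numeral,
least significant digit first, and player~$2$ reads either the same numeral or
its successor. In this game only one bit is ever hidden from either player.

\section{Discussion}

Bounded d-states were introduced as a sufficient condition for finite-state
strategies. We have shown that they mark the limit of polynomial-size strategies
for safety objectives in all games, and the limit of decidability in games with
bounded information sets. In the latter class, no refinement of the retraction
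method can solve a further game for all objectives.

The main question left is decidability within case (b). It contains the
hierarchical systems, which are decidable \cite{KV01}, as well as the information
forks. Thin growth is sufficient for undecidability there, but we do not claim
that it is necessary. The obstacle is Lemma~\ref{lem:tiling}: a player can vouch
for each member of an information set only if the set is small.

Two smaller questions also remain. Our reduction uses large output alphabets, and
we do not know whether one output bit per player is always enough. We have also
not settled whether cases (a) and (c) can be told apart effectively. By the last
example, this is at least as hard as the finiteness problem for automaton groups,
whose analogue for semigroups is undecidable \cite{Gil14}.

\end{document}
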